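\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf A Short Proof of the Convergence Rate}
\vspace{2pt}
\centerline{\large\bf in Variance Function Estimation for Functional Data}
\vspace{.5cm}

\begin{quotation}
\noindent{\it Abstract:}
Lian (2008) stated a convergence rate for the squared-residual kernel estimator of a variance function with strongly mixing functional data. We give an elementary proof of a corrected version, in the stronger form of a finite-sample bound on the mean absolute error under arbitrary dependence. The proof needs no uniform convergence of the fitted mean, no covering condition and no exponential inequality. The correction replaces $\log n$ in the rate by a measure of the dependence among the errors. Two examples show that the statement is false as printed, so that some correction is unavoidable.
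\end{quotation}

\section{Introduction}

Kernel smoothing uses the covariates only through their mutual distances, so it applies to curves as readily as to vectors \citep{ferraty06}. The heteroscedastic regression model for such data is
\begin{equation}\label{model}
Y_i=m(X_i)+\sqrt{v(X_i)}\,\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the $X_i$ lie in a semi-metric space $\mathcal H$ and the errors are standardized. The aim is to estimate $v$ without knowing $m$.

For a real covariate, \citet{hall89} and \citet{fan98} studied the estimator that fits the mean and then smooths the squared residuals, and \citet{wang08} found the minimax effect of the unknown mean under a fixed design. \citet{lian08} carried the residual method over to functional data, and Theorem 1 of that paper is our subject. Its proof bounds the fitting error by its supremum over a neighborhood, for which it appeals to the uniform convergence theory of \citet{ferraty04,ferraty08}. For ergodic data with martingale difference errors, \citet{chaouch19} and \citet{djeniah23} later obtained almost sure uniform rates, in which the squared uniform error of the fitted mean appears again. The mixing case is also the topic of \citet{hu13}, which we have not been able to consult.

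Uniform convergence is the one difficult ingredient of Lian's proof, and it can be removed. In the fit at $X_i$, no observation receives more than a constant times the weight $w_{ii}$ of $Y_i$ itself. The variance of the fit is therefore controlled by $w_{ii}$, and the average of the $w_{ii}$ is already present in the stated rate, as the diagonal of one of its sums. Bounding the variance of a local average by its largest weight is a classical device \citep{stone77,gyorfi02}, and our expansion of the squared residual is the usual one, used also by Lian. What we add is the observation that these two suffice.

The printed theorem assumes strong mixing with no rate, and in that generality it is false. We therefore prove a corrected statement, and we point out each departure from the printed one. Section 2 gives the result, and Section 3 gives two counterexamples to the printed statement. All proofs are in the appendix.

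\section{Convergence of the Residual Based Estimator}

Let the pairs $(X_i,\epsilon_i)$ be identically distributed, with no restriction on their dependence. Fix $x\in\mathcal H$, a kernel $K$, semi-metrics $d_m,d_v$ and bandwidths $h_m,h_v\in(0,1]$. The small ball probabilities $\phi_m=P(d_m(x,X_1)\le h_m)$ and $\phi_v=P(d_v(x,X_1)\le h_v)$ are taken to be positive. Write $m_i=m(X_i)$, $v_i=v(X_i)$ and
\[
w_{ij}=\frac{K(d_m(X_i,X_j)/h_m)}{\sum_kK(d_m(X_i,X_k)/h_m)},\qquad
\Delta_i=\frac{K(d_v(x,X_i)/h_v)}{EK(d_v(x,X_i)/h_v)},
\]
and define $\Delta_i^m$ like $\Delta_i$, with $d_m,h_m$ in place of $d_v,h_v$. The fitted means and the variance estimator are
\[
\hat m_i=\sum_jw_{ij}Y_j,\qquad
\hat v(x)=\frac{\sum_i\Delta_i(Y_i-\hat m_i)^2}{\sum_i\Delta_i},
\]
with $0/0=0$. A subscript $X$ on $E$, $\Var$ or $\Cov$ denotes conditioning on $X_1,\ldots,X_n$, and $c_{ij}=\Cov_X(\epsilon_i,\epsilon_j)$.

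We assume that
\begin{equation}\label{kernel}
K=0\mbox{ outside }[0,1],\qquad 0<\inf_{[0,1]}K\le\sup_{[0,1]}K<\infty,
\end{equation}
and we let $\kappa$ be the ratio of this supremum to this infimum. The two functions satisfy
\begin{equation}\label{lip}
|m(z)-m(z')|\le C_0d_m(z,z')^\alpha,\quad |v(z)-v(z')|\le C_0d_v(z,z')^\beta,\quad v\le M,
\end{equation}
with $\alpha,\beta>0$, and the errors satisfy
\begin{equation}\label{error}
E_X\epsilon_i=0,\qquad E_X\epsilon_i^2=1,\qquad E\epsilon_i^4<\infty.
\end{equation}
These are the working assumptions of \citet{lian08}, less mixing and the covering condition. That paper introduces the errors by conditioning on $X_i$ alone, but its proofs center them given all the covariates, as in (\ref{error}). It adopts the bound on $v$ in its appendix. This bound matters only within $d_m$-distance $h_m$ of the ball $\{z:d_v(x,z)\le h_v\}$, because $\hat v(x)$ uses no other observations. When $d_m=d_v$ it thus follows from the H\"older condition.

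The rate involves $s_n^m=\max_ks^m_{n,k}$ and $s_n^v=\max_ks^v_{n,k}$, where
\begin{align*}
s^m_{n,1}&=\sum_{i,j}|\Cov(\Delta^m_i,\Delta^m_j)|,&
s^v_{n,1}&=\sum_{i,j}|\Cov(\Delta_i,\Delta_j)|,\\
s^m_{n,2}&=E\sum_{i,j}\Delta^m_i\Delta^m_j|c_{ij}|,&
s^v_{n,2}&=E\sum_{i,j}\Delta_i\Delta_j|c_{ij}|,\\
s^m_{n,3}&=\sum_{i,j}|\Cov(\Delta^m_im_i,\Delta^m_jm_j)|,&
s^v_{n,3}&=\sum_{i,j}|\Cov(\Delta_iv_i,\Delta_jv_j)|,\\
s^m_{n,4}&=nE\sum_{i,j}\Delta_iw_{ij}|c_{ij}|,&
s^v_{n,4}&=E\sum_{i,j,k,l}\Delta_i\Delta_kw_{ij}w_{kl}|\Cov_X(\epsilon_i\epsilon_j,\epsilon_k\epsilon_l)|.
\end{align*}
These are Lian's sums, except that $s^m_{n,4}$ is printed there with the absolute value outside the expectation. The termwise form is the one that the original proof needs when it takes the factors $\sqrt{v_iv_j}$ out of this sum. Remark \ref{rem:signed} treats the printed form. Lian's theorem asserts that
\begin{equation}\label{printed}
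|\hat v(x)-v(x)|=O_P\left(h_m^{2\alpha}+\frac{s_n^m\log n}{n^2}+h_v^\beta+\frac{\sqrt{s_n^v\log n}}{n}\right).
\end{equation}

Two effects of dependence are missing from this list. They are the correlation of the errors near the points $X_i$, as opposed to near $x$, and the correlation of the squared errors. The corresponding sums are
\[
t_n^m=nE\sum_{i,j,k}\Delta_iw_{ij}w_{ik}|c_{jk}|,\qquad
t_n^v=E\sum_{i,j}\Delta_i\Delta_j|\Cov_X(\epsilon_i^2,\epsilon_j^2)|.
\]
To compare them with the others, let $\lambda_n\in[1,\infty]$ be the least constant such that, almost surely,
\begin{equation}\label{lambda}
\sum_{j=1}^n|\Cov_X(\epsilon_i^q,\epsilon_j^q)|\le\lambda_n\qquad\mbox{for all } i\le n \mbox{ and } q=1,2.
\end{equation}

\begin{theorem}\label{thm:1}
Assume (\ref{kernel})--(\ref{error}). There is a constant $C$, depending only on $\kappa$, $C_0$ and $M$, such that for every $n$
\begin{equation}\label{general}
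E|\hat v(x)-v(x)|\le C\left(h_m^{2\alpha}+\frac{s_n^m+t_n^m}{n^2}+h_v^\beta+\frac{\sqrt{s_n^v+t_n^v}}{n}\right)
\end{equation}
and
\begin{equation}\label{main}
E|\hat v(x)-v(x)|\le C\left(h_m^{2\alpha}+\frac{s_n^m\lambda_n}{n^2}+h_v^\beta+\frac{\sqrt{s_n^v\lambda_n}}{n}\right).
\end{equation}
Both bounds remain true with $s^m_{n,4}$ in place of $s^m_n$. In particular, (\ref{printed}) holds if $\lambda_n=O(\log n)$, and it holds without the logarithms if $\lambda_n$ is bounded.
\end{theorem}

\begin{remark}
For i.i.d.\ data with $E(\epsilon_1^4|X_1)$ bounded, $\lambda_n$ is bounded. Suppose instead that the errors are independent of the covariates, have a moment of order $p>4$, and have strong mixing coefficients $a(k)$. The inequality of \citet{davydov68} gives $|\Cov(\epsilon_i^q,\epsilon_j^q)|\le12\,a(|i-j|)^{1-4/p}\|\epsilon_1^q\|_{p/2}^2$ for $i\ne j$. Hence $\lambda_n=O(\log n)$ if $a(k)=O(k^{-p/(p-4)})$, and $\lambda_n$ is bounded under any faster polynomial decay. The covariates may depend on each other in any way.
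\end{remark}

\begin{remark}\label{rem:signed}
The two forms of $s^m_{n,4}$ coincide when all $c_{ij}\ge0$, in particular for independent data. For correlations of either sign, the printed form still gives (\ref{printed}) if $\lambda_n=O(\log n)$ and $\max\{w_{ii}:\Delta_i>0\}=O_P(1/(n\phi_m))$. Indeed, let $\Omega$ be the event that this maximum is at most $B/(n\phi_m)$. Since $\Omega$ depends only on the covariates, the proof of (\ref{general}) applies to $|\hat v(x)-v(x)|1_\Omega$, with $1_\Omega$ inserted in $s^m_{n,4}$ and $t^m_n$. By (\ref{weights}) and (\ref{key}) in the appendix, each of these is then at most $\kappa B\lambda_nn/\phi_m$. Finally, $n/\phi_m\le nE(\Delta_1^m)^2\le s^m_{n,2}$.
\end{remark}

For independent data we recover Corollary 1 of \citet{lian08} without its logarithms. The two side conditions below are used tacitly in the original proof.

\begin{corollary}\label{cor:1}
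Assume (\ref{kernel})--(\ref{error}), and let the data be i.i.d. Suppose that $E(\epsilon_1^4|X_1)$ is bounded and that, for some $c>0$, $P(d_m(z,X_1)\le h_m)\ge c\phi_m$ whenever $d_v(x,z)\le h_v$. Then
\[
E|\hat v(x)-v(x)|=O\left(h_m^{2\alpha}+\frac1{n\phi_m}+h_v^\beta+\frac1{\sqrt{n\phi_v}}\right).
\]
\end{corollary}

\begin{remark}
If $\phi_m\asymp h_m^d$ and $\phi_v\asymp h_v^d$, the bandwidths $h_m=n^{-1/(2\alpha+d)}$ and $h_v=n^{-1/(2\beta+d)}$ give the rate $n^{-2\alpha/(2\alpha+d)}+n^{-\beta/(2\beta+d)}$. As in \citet{hall89} and \citet{lian08}, the unknown mean does not affect the rate once $\alpha\ge d/2$.
\end{remark}

\section{Examples}

This section explains why the statement had to change. It plays no part in the proof of Theorem \ref{thm:1}. Long memory is known to affect variance estimation \citep{guo08,kulik11}, and we produce it with heavy-tailed renewal blocks, as in \citet{taqqu86}.

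\subsection{Construction}

Let $X_i=(U_i,V_i)$, $i\in\mathbb Z$, be i.i.d.\ uniform on $[-1,1]^2$. Let $d_m$ be the distance between first coordinates and $d_v$ the distance between second coordinates. Take
\[
x=(0,0),\quad m=0,\quad v=1,\quad \alpha=\beta=1,\quad K=1_{[0,1]},\quad h_m=h_v=h=n^{-2/3}.
\]
In either semi-metric, $O(1/l)$ balls of radius $l$ cover the square, so Lian's covering condition holds.

Independently of the covariates, cut $\mathbb Z$ into blocks by a stationary renewal process whose block length $L$ satisfies $P(L=k)\propto k^{-61/30}$, $k\ge3$. Note that $EL<\infty$. Attach independent fair signs $\xi_j$ to the indices $j$ and $\eta_I$ to the blocks $I$. For $j\in I$, define the error in one of two ways.

\medskip\noindent{\it Example A.} Put $\epsilon_j=\xi_j\sqrt{1+\eta_I}$.

\medskip\noindent{\it Example B.} Call $j$ \emph{marked} if $|V_j|>1/2$ and some $i\in I$ has $|V_i|\le|I|^{-2/3}$ and $|U_i-U_j|\le|I|^{-2/3}$. Put $\epsilon_j=\eta_I$ if $j$ is marked, and $\epsilon_j=\xi_j$ otherwise.

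\subsection{Failure of the Printed Rate}

\begin{proposition}\label{prop:1}
In both examples the data are stationary and strongly mixing, the errors are bounded, and (\ref{kernel})--(\ref{error}) hold. With either form of $s^m_{n,4}$ we have $s_n^m+s_n^v=O(n^{5/3})$, so the rate in (\ref{printed}) is $O(n^{-1/6}\sqrt{\log n})$. This remains true if $s^m_{n,1},s^m_{n,2},s^m_{n,3}$ are replaced by their suprema over all centers in $[-1,1]^2$. Moreover, $t_n^m=O(n^{5/3})$ in Example A and $t_n^v=0$ in Example B. Nevertheless, in both examples,
\[
\liminf_{n\to\infty}P\left(|\hat v(x)-v(x)|\ge n^{-1/10}/1000\right)\ge1/2 .
\]
\end{proposition}

Thus neither $t_n^v$ nor $t_n^m$ can be deleted from (\ref{general}), even at the price of logarithmic factors. Example A defeats the step of the original proof that controls $\epsilon_i^2-1$ by $s^v_{n,2}$. Example B defeats its uniform bound for the fitted mean. There is no conflict with \citet{ferraty04,ferraty08}, who assume a rate of mixing.

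\section{Conclusion}

The pointwise rate of the residual based estimator follows from conditional second moments and the inequality $w_{ij}\le\kappa w_{ii}$, without a convergence theorem for the fitted mean. Strong mixing alone does not imply the rate (\ref{printed}). Replacing $\log n$ by $\lambda_n$ gives a bound that is valid for every sample size and every dependence structure satisfying (\ref{error}).

\section*{Appendix}

We use the following inequality three times.

\begin{lemma}\label{lem:1}
Let $Z_s$ be finitely many square integrable random variables, and let $a_s$ be functions of $X_1,\ldots,X_n$ with $|a_s|\le A$. Then
\[
E\Big|\sum_sa_sZ_s\Big|\le A\sum_sE|E_XZ_s|+A\Big(\sum_{s,s'}E|\Cov_X(Z_s,Z_{s'})|\Big)^{1/2}.
\]
\end{lemma}
\textbf{Proof:} The sum $S$ satisfies $E|S|\le E|E_XS|+(E\Var_XS)^{1/2}$. Expand both terms and use $|a_s|\le A$. $\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:1}:}
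Since $d_m(X_i,X_i)=0$, condition (\ref{kernel}) shows that the weights are always defined and that
\begin{equation}\label{weights}
\sum_jw_{ij}=1,\qquad 0\le w_{ij}\le\kappa w_{ii}.
\end{equation}
The residual is $Y_i-\hat m_i=e_i+b_i-u_i$, where
\[
e_i=\sqrt{v_i}\,\epsilon_i,\qquad b_i=\sum_jw_{ij}(m_i-m_j),\qquad u_i=\sum_jw_{ij}e_j .
\]
Here $b_i$ depends only on the covariates, and $|b_i|\le C_0h_m^\alpha\le C_0$. With $r=\sum_i\Delta_i/n$, squaring gives
\begin{align}
r\{\hat v(x)-v(x)\}
&=\frac1n\sum_i\Delta_i\big\{(v_i-v(x))+(e_i^2-v_i)+2b_ie_i-2e_iu_i+(b_i-u_i)^2\big\}\nonumber\\
&=:T_0+T_1+2T_2-2T_3+T_4.\label{expand}
\end{align}
As $Er=1$, condition (\ref{lip}) gives $E|T_0|\le C_0h_v^\beta$. Apply Lemma \ref{lem:1} to the variables $\Delta_i(\epsilon_i^2-1)$, $\Delta_i\epsilon_i$ and $\Delta_iw_{ij}\epsilon_i\epsilon_j$, with coefficients $v_i$, $b_i\sqrt{v_i}$ and $\sqrt{v_iv_j}$ respectively. This yields
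\[
E|T_1|\le\frac{M\sqrt{t_n^v}}n,\qquad
E|T_2|\le\frac{C_0\sqrt{Ms^v_{n,2}}}n,\qquad
E|T_3|\le\frac{Ms^m_{n,4}}{n^2}+\frac{M\sqrt{s^v_{n,4}}}n .
\]
Since $E_Xu_i^2\le M\sum_{j,k}w_{ij}w_{ik}|c_{jk}|$, we also have
\[
ET_4\le2C_0^2h_m^{2\alpha}+2Mt_n^m/n^2 .
\]

Next we remove the factor $r$. By convexity $E_Xu_i^2\le M$, so every squared residual has conditional mean at most $3(2M+C_0^2)$, and so does $\hat v(x)$. Hence $E_X|\hat v(x)-v(x)|\le C_1:=7M+3C_0^2$. Because $1\le r+|1-r|$ and $r$ depends only on the covariates,
\[
E|\hat v(x)-v(x)|\le E\big|r\{\hat v(x)-v(x)\}\big|+C_1E|1-r| .
\]
Since $E|1-r|\le\sqrt{\Var r}\le\sqrt{s^v_{n,1}}/n$, this proves (\ref{general}), with $s^m_{n,4}$ in place of $s_n^m$.

Finally, by (\ref{weights}) and (\ref{lambda}),
\begin{equation}\label{key}
\sum_{j,k}w_{ij}w_{ik}|c_{jk}|\le\kappa w_{ii}\sum_jw_{ij}\sum_k|c_{jk}|\le\kappa\lambda_nw_{ii}.
\end{equation}
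Also $\Delta_i\Delta_j\le\kappa\Delta_i^2$ by (\ref{kernel}). As $c_{ii}=1$, comparison with the diagonal terms of $s^m_{n,4}$ and $s^v_{n,2}$ gives
\[
t_n^m\le\kappa\lambda_n\,nE\sum_i\Delta_iw_{ii}\le\kappa\lambda_ns^m_{n,4},\qquad
t_n^v\le\kappa\lambda_nE\sum_i\Delta_i^2\le\kappa\lambda_ns^v_{n,2}.
\]
This proves (\ref{main}). The rates in probability follow from Markov's inequality. $\Box$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:1}:}
The errors are independent given the covariates, so $\lambda_n$ is bounded. Only diagonal terms remain in $s^v_{n,1},s^v_{n,2},s^v_{n,3}$, and only terms with $\{i,j\}=\{k,l\}$ remain in $s^v_{n,4}$. The conditional covariances are bounded, $\Delta_k\le\kappa/\phi_v$, $w_{kl}\le1$ and $E\sum_{i,j}\Delta_iw_{ij}=n$. Therefore $s_n^v=O(n/\phi_v)$.

Given $X_1=z$, the number $N$ of indices $j\ge2$ with $d_m(z,X_j)\le h_m$ is binomial with parameters $n-1$ and $\pi=P(d_m(z,X_2)\le h_m)$. Thus
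\begin{equation}\label{binomial}
E(w_{11}|X_1=z)\le\kappa E\frac1{1+N}=\kappa\int_0^1(1-\pi+\pi y)^{n-1}dy\le\frac\kappa{n\pi}.
\end{equation}
It follows that $s^m_{n,4}=n^2E\Delta_1w_{11}\le\kappa n/(c\phi_m)$. Now apply (\ref{main}) with $s^m_{n,4}$. $\Box$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:1}:}
Stationarity, the bound $\epsilon_j^2\le2$ and conditions (\ref{kernel})--(\ref{error}) are immediate from the construction. Let $n\ge3$, so that $h<1/2$.

\medskip\noindent{\it Mixing.}
Let $R_j$ record the length of the block containing $j$ and the position of $j$ in it. Then $R$ is a stationary, irreducible, aperiodic Markov chain on a countable set, and every such chain is strongly mixing \citep[Theorem 3.2]{bradley05}. Let $F$ and $G$ be events determined by the data up to time $0$ and from time $k$ on, respectively. Then $P(F|R)$ is a function of $(R_j)_{j\le0}$, and $P(G|R)$ is a function of $(R_j)_{j\ge k}$. Given $R$, the two events are independent unless $0$ and $k$ share a block. So $|P(F\cap G)-P(F)P(G)|$ is at most the $k$th mixing coefficient of $R$ plus the probability that $0$ and $k$ share a block. Both tend to zero.

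\medskip\noindent{\it The sums.}
We have $\Delta_i=1\{|V_i|\le h\}/h$, and $E(\Delta_i^m)^2\le2/h$ for every center in the square. Since the covariates are independent, $s^m_{n,1},s^m_{n,3},s^v_{n,1},s^v_{n,3}$ are at most $2n/h=2n^{5/3}$.

If $\Delta_i>0$, then $\epsilon_i$ carries the sign $\xi_i$, which enters no other error. Hence $s^v_{n,2}=n/h$, and both forms of $s^m_{n,4}$ equal $n^2E\Delta_1w_{11}$, which is at most $2n/h$ by (\ref{binomial}). For the same reason, a term of $s^v_{n,4}$ vanishes unless $k=i$, or $(k,l)=(j,i)$, or $i=j\ne k=l$. The first two kinds contribute $O(n/h)$, because $\Delta_k\le1/h$ and the rows of $(w_{ij})$ sum to one. The third contributes $O(E(\sum_iw_{ii})^2)$, because the $U$'s and $V$'s are independent. This is $O(h^{-2})=O(n^{4/3})$, since the indices with $U_i$ in a given interval of length $h$ contribute at most $1$ to $\sum_iw_{ii}$.

In Example A, $c_{jk}=0$ for $j\neq k$, so $s^m_{n,2}\le2n/h$ at every center and $t_n^m=s^m_{n,4}$. In Example B, $\epsilon_j^2=1$, so $t_n^v=0$. There, for $j\ne k$, $c_{jk}$ is the conditional probability that $j$ and $k$ are marked members of one block. Let $I_j$ be the block of $j$. Given the blocks and $X_j,X_k$, with $k\in I_j$, the probability that both are marked is at most $|I_j|\cdot|I_j|^{-4/3}$. Indeed, an index $i$ that causes $j$ to be marked has $|V_i|<1/2$, and so is neither $j$ nor $k$. As $E\Delta_j^m\Delta_k^m=1$, we get, at every center,
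\[
s^m_{n,2}\le\frac{2n}h+\sum_{j=1}^nE\big\{\min(n,|I_j|)\,|I_j|^{-1/3}\big\}\le3n^{5/3}.
\]

\medskip\noindent{\it The lower bound.}
By these estimates and the bounds following (\ref{expand}), $r\to1$ in probability, and $r\{\hat v(x)-1\}$ equals $T_1+O_P(n^{-1/6})$ in Example A and $T_4+O_P(n^{-1/6})$ in Example B.

Consider the first $\lfloor n/(2EL)\rfloor$ blocks that start at positive times. With probability tending to one they all end by time $n$, by the law of large numbers. With probability tending to one, one of them also has length at least $n^{29/30}$, because $nP(L\ge n^{29/30})\asymp n^{1/900}\to\infty$. Let $I$ be the first such block and put $\theta=|I|/n\ge n^{-1/30}$, so that $\theta nh\ge n^{3/10}$.

Condition on the blocks. By the Chernoff bound for binomial variables and a union bound, with probability tending to one we have $\sum_{i\in I}\Delta_i/n\ge\theta/2$ and, for all $i\in I$,
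\begin{gather*}
\#\{1\le j\le n:|U_j-U_i|\le h\}\le2nh,\\
\#\{j\in I:|U_j-U_i|\le h,\ |V_j|>1/2\}\ge\theta nh/8 .
\end{gather*}
On this event, fix everything except the sign $\eta_I$.

In Example A, the two possible values of $T_1$ differ by $2\sum_{i\in I}\Delta_i/n\ge\theta$. One of them therefore has modulus at least $\theta/2$.

In Example B, $b_i=0$ and $u_i=g_i\eta_I+u_i'$, where $g_i$ is the sum of $w_{ij}$ over the marked $j\in I$, and $u_i'$ does not involve $\eta_I$. If $i\in I$ and $\Delta_i>0$, every $j$ in the second set above is marked, because $h\le|I|^{-2/3}$. Thus $g_i\ge\theta/16$ for these $i$. The two possible values of $T_4$ then have average at least $\sum_i\Delta_ig_i^2/n\ge\theta^3/512$.

In either example, the leading term has modulus at least $n^{-1/10}/512$ with conditional probability at least $1/2$, and the claim follows. $\Box$

\end{document}
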